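\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{IndexTerms}{Index Terms}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tm}{\tilde m}
\newcommand{\F}{\mathcal{F}}

\title{The best and the worst finite forest with the centered KeRF kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The centered and the simplified directional kernel random forests (KeRF) have the same kernel, so they coincide when the number of trees is infinite. We determine how far this equivalence extends to forests of $n^{\nu+o(1)}$ independent trees, in fixed dimension $d\ge2$, with uniform design, Gaussian noise and any nonconstant Lipschitz regression function. All data-independent random partitions into boxes that have the centered kernel give exactly the same mean square error. However, at the optimal depth, the exponents at which their $L^p$ errors converge in probability fill an explicit interval. For every $\nu$ and every $1\le p\le\infty$, the directional algorithm has the best exponent and the centered algorithm the worst. With $n^{o(1)}$ trees, the first has uniform error $n^{-1/(d+2)+o(1)}$ and the second has no polynomial uniform rate. Finally, we find the exact value of $\nu$ above which the two algorithms coincide asymptotically.
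\end{abstract}

\maketitle

\begin{IndexTerms}
Random forests, kernel methods, number of trees, lower bounds, large deviations.
\end{IndexTerms}

\section{Introduction}

A random forest \cite{BR} estimates a regression function by combining many randomized trees. Much of the theory concerns \emph{purely random forests}, whose trees are drawn without looking at the data, and lets the number of trees tend to infinity. The standard example is the centered forest, in which every node is halved along a coordinate chosen at random.

For Lipschitz functions of $d$ variables and $n$ observations, Biau \cite{Bia} bounded the mean square error of the centered forest by $\mathcal O(n^{-1/(1+\frac43d\log2)})$. Klusowski \cite{Klu} improved the exponent to the number called $2\alpha_*$ below, which is smaller than the minimax exponent $2/(d+2)$ \cite{Sto}. Scornet \cite{S} introduced the kernel version, KeRF, and computed the kernel of the centered forest. Iakovidis and Arcozzi \cite{IA1} proved the rate $\mathcal O(n^{-1/(1+d\log 2)}\log n)$ for it.

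In \cite{IA}, the same authors proposed the \emph{simplified directional} tree, in which all the nodes of one level share a single random direction. They showed that it has the centered kernel, so the two infinite forests are equal. Their simulations show the two finite forests approaching each other as trees are added. This raises three questions. How many trees does the equivalence require? Which algorithm is better with fewer trees? Can a third construction with the same kernel be better than both?

Earlier work on the number of trees mainly treats the expected square error. Arlot and Genuer \cite{AG} and Scornet \cite{S2} show that a forest of $M$ trees exceeds the infinite forest by a term proportional to $1/M$. As we shall see, the expected square error cannot distinguish the two algorithms.

Beyond expectations, Bettinger, Portier and Saumard \cite{BPS} study one centered tree at a fixed point, where its error is minimax up to a subpolynomial factor. Bladt and Lemvig \cite[Proposition 2.23]{BL} observe that a centered tree may have leaves that are never cut in a given direction, which obstructs uniform convergence. Zhang, Ji and Bradic \cite{ZJB} trace the suboptimality of centered forests to elongated leaves, and reach minimax rates by changing the rule that selects directions. Here the kernel is kept fixed. In the different setting of random features, Kim \cite{Kim} gives two models with the same mean kernel and different finite-width corrections.

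\subsection{Contributions of the article}

We consider every data-independent random partition of the cube into boxes that has the centered kernel, and we answer the three questions. The main result is the following; the explicit exponents are given in Section \ref{sec:rates}.

\begin{theorem*}
Let $d\ge2$, let $X$ be uniform on the unit cube, and let $Y=m(X)+\epsilon$, with $m$ Lipschitz and nonconstant and $\epsilon$ an independent, centered, nondegenerate Gaussian noise. Use $n^{\nu+o(1)}$ independent trees of optimal depth, and let $1\le p\le\infty$. For every construction with the centered kernel, the $L^p$ error $\mathcal E_p$ of the KeRF satisfies, in probability,
\[
n^{-\alpha^{sd}(\nu)-o(1)}\le \mathcal E_p\le n^{-\alpha^{cen}_p(\nu)+o(1)} .
\]
The simplified directional KeRF attains the lower bound and the centered KeRF attains the upper bound. Every intermediate exponent is attained by some construction.
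\end{theorem*}

The two exponents agree if and only if $\nu\ge\nu_p$, for an explicit $\nu_p>0$. The equivalence of \cite{IA} therefore needs polynomially many trees. Below this threshold the simplification improves the error by a power of $n$, and no construction with the same kernel improves the exponent further. The same results hold for the ordinary forest, which averages the predictions of the trees.

Two ideas in the proofs are borrowed from probability theory. The bias of a directional forest behaves like a sum of random exponentials, as in the random energy model \cite{Der,BBM}. The bias of a centered tree behaves like a multiplicative cascade, and we use the classical second moment recursion for cascades \cite{KP}.

\section{Notation and preliminaries}

Let $\Omega=(0,1]^d$. We write $|S|$ for the Lebesgue measure of $S\subset\Omega$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The letter $q$ always denotes the conjugate exponent, $1/p+1/q=1$. The sample consists of $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ that satisfies
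\begin{equation}\tag{H}\label{H}
\begin{aligned}
&d\ge2\text{ is fixed and }X\text{ is uniform on }\Omega,\\
&Y=m(X)+\epsilon,\quad \epsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }X,\quad\sigma>0,\\
&m\text{ is not constant and }|m(x)-m(z)|\le L\textstyle\sum_j|x_j-z_j| .
\end{aligned}
\end{equation}

A \emph{box} is a product of intervals $(s_j,t_j]$. It is \emph{dyadic of shape} $\kappa=(\kappa_1,\dots,\kappa_d)$ if its $j$-th side is a dyadic interval of length $2^{-\kappa_j}$ for every $j$. We denote by $A_\kappa(x)$ the dyadic box of shape $\kappa$ that contains $x$. At depth $k$, sums over $\kappa$ run over the shapes with $\sum_j\kappa_j=k$, of which there are at most $(k+1)^d$. We put
\[
\pi_\kappa=\frac{k!}{\kappa_1!\cdots\kappa_d!}\,d^{-k}.
\]

\subsection{Kernel Random Forest algorithm}

By a \emph{tree} we mean any random finite partition of $\Omega$ into boxes, recursive or not. A forest consists of $M$ independent, identically distributed trees, independent of the sample. If $A_t(x)$ is the cell of $x$ in the $t$-th tree, the KeRF estimator \cite{S} and the ordinary forest estimator are, respectively,
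\[
\tm(x)=\frac{\sum_{t}\sum_{i}Y_i\one_{X_i\in A_t(x)}}{\sum_{t}\sum_{i}\one_{X_i\in A_t(x)}},
\qquad
\frac1M\sum_{t=1}^M\frac{\sum_{i}Y_i\one_{X_i\in A_t(x)}}{\sum_{i}\one_{X_i\in A_t(x)}},
\]
with $0/0=0$. For $M=\infty$, averages over the trees are replaced by expectations.

\subsection{The centered and the simplified directional trees}

Both trees of depth $k$ are built in $k$ rounds, and in each round every cell is halved along a uniformly chosen coordinate. In the centered tree the cells choose independently. In the simplified directional tree there is one choice per round. By \cite[Proposition 5]{S} and \cite[Theorem 1]{IA}, in both cases
\begin{equation}\label{kernel}
\P(z\in A(x))=K^{Cen}_k(x,z):=\sum_\kappa\pi_\kappa\one_{z\in A_\kappa(x)}\qquad\text{for all }x,z\in\Omega .
\end{equation}

\section{Forests with the centered kernel}

\begin{definition}
A \emph{realization} of the centered kernel assigns to every $k\ge0$ the law of a tree that satisfies \eqref{kernel}. The KeRF built from $M$ such trees is denoted by $\tm_{M,k}$, and $k$ is called its depth.
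\end{definition}

Besides the two examples above we use a family that joins them. For $\lambda\in[0,1]$, the \emph{$\lambda$-hybrid tree} is built as follows.
\begin{itemize}
\item[1)] In each of the first $\lfloor\lambda k\rfloor$ rounds, halve all cells along one common random coordinate.
\item[2)] In each of the remaining rounds, let every cell choose its own coordinate.
\end{itemize}
The directions met along the path to any fixed point are independent and uniform, so \eqref{kernel} holds. The case $\lambda=0$ is the centered tree, and $\lambda=1$ is the simplified directional tree.

Our first result extends the equivalence of \cite{IA} to all realizations and to every finite $M$, as long as one looks at a single point.

\begin{theorem}\label{T1}
In every realization, the cells at depth $k$ are almost surely dyadic boxes of volume $2^{-k}$, and $\P(A(x)=A_\kappa(x))=\pi_\kappa$ for all $x$ and $\kappa$. Consequently, for all $n,M,k$, neither the law of $\tm_{M,k}(x)$ at a fixed $x$ nor the risk $\E\|\tm_{M,k}-m\|_p^p$, $1\le p<\infty$, depends on the realization.
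\end{theorem}

\section{Rates of convergence of finite forests}\label{sec:rates}

Let
\[
h(a)=a\log_2(da)+(1-a)\log_2\frac{d(1-a)}{d-1}\quad(0\le a\le \tfrac1d),\qquad h(a)=0\quad(a>\tfrac1d).
\]
This function is continuous and convex, it is strictly decreasing on $[0,1/d]$, and $h(0)\le1$. Elementary calculus gives
\[
g_p:=\min_{a\ge0}\Big(a+\frac{h(a)}p\Big)=-\frac1p\log_2\Big(1-\frac{1-2^{-p}}d\Big),\qquad g_\infty=0 .
\]
The function $a+h(a)$ attains its minimum $g_1$ only at $a_*=1/(2d-1)$, and it is strictly increasing for $a\ge a_*$. Put
\[
\alpha_*=\frac{g_1}{1+2g_1},\qquad
\mu_1=h(a_*),\qquad \mu_p=q(g_1-g_p)\quad(p>1),\qquad
\nu_p=\frac{\mu_p}{1+2g_1}.
\]
Since $g_p\le a_*+h(a_*)/p=g_1-\mu_1/q$, we have $\mu_p\ge\mu_1>0$.

The centered exponent is
\begin{equation}\label{acen}
\alpha^{cen}_p(\nu)=\min\Big\{\alpha_*,\ \frac{g_p+\nu/q}{1+2g_p}\Big\}.
\end{equation}
The directional exponent is $\alpha^{sd}(\nu)=\alpha_*$ for $\nu\ge\nu_1$. On $[0,\nu_1]$ it is given by
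\begin{equation}\label{asd}
\nu=\frac{h(a)}{1+2a+2h(a)},\qquad \alpha^{sd}(\nu)=\frac{a+h(a)}{1+2a+2h(a)},\qquad a_*\le a\le\frac1d .
\end{equation}
As $a$ decreases from $1/d$ to $a_*$, $\nu$ increases strictly from $0$ to $\nu_1$, and $\alpha^{sd}$ decreases strictly from $1/(d+2)$ to $\alpha_*$.

We measure the error at the best depth,
\[
\mathcal E_p=\inf_{k\ge0}\|\tm_{M,k}-m\|_p ,
\]
where the forests of different depths may be coupled in any way that is independent of the sample. A lower bound for $\mathcal E_p$ thus covers every data-driven choice of the depth. We say that a forest \emph{has exponent} $\alpha$ if $-\log\mathcal E_p/\log n\to\alpha$ in probability.

\begin{theorem}\label{T2}
Assume \eqref{H}. Let $1\le p\le\infty$, and let $M=M_n$ be deterministic with $\log M/\log n\to\nu\in[0,\infty)$.
\begin{enumerate}
\item The simplified directional KeRF has exponent $\alpha^{sd}(\nu)$.
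\item The centered KeRF has exponent $\alpha_p^{cen}(\nu)$.
\item For every realization and every $\zeta>0$,
\[
\P\big(n^{-\alpha^{sd}(\nu)-\zeta}\le\mathcal E_p\le n^{-\alpha^{cen}_p(\nu)+\zeta}\big)\to1 .
\]
\item Every number in $[\alpha_p^{cen}(\nu),\alpha^{sd}(\nu)]$ is the exponent of some $\lambda$-hybrid KeRF.
\end{enumerate}
The infinite KeRF has exponent $\alpha_*$. All the upper bounds are attained at deterministic depths that do not depend on $m$.
\end{theorem}

For $d=2$ the formulas give the following rounded values.
\begin{center}
\begin{tabular}{l|ccc}
 & $p=1$ & $p=2$ & $p=\infty$\\ \hline
exponent, $n^{o(1)}$ directional trees & 0.250 & 0.250 & 0.250\\
exponent, infinite forest & 0.227 & 0.227 & 0.227\\
exponent, $n^{o(1)}$ centered trees & 0.227 & 0.202 & 0\\ \hline
threshold $\nu_p$ & 0.045 & 0.083 & 0.227
\end{tabular}
\end{center}

The gap comes from elongated cells. By Theorem \ref{T1}, their expected total volume is the same in all realizations. A centered tree nearly always has a few of them. A directional tree nearly always has none, and on rare occasions consists of nothing else. A small directional forest is unlikely to contain such a tree, so for $\nu<\nu_1$ it converges faster than even the infinite forest. This gain holds with probability tending to one. By Theorem \ref{T1}, it does not appear in the mean square error.

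We can now say exactly when the two algorithms coincide.

\begin{theorem}\label{T3}
Keep the assumptions of Theorem \ref{T2}.
\begin{enumerate}
\item If $\nu<\nu_p$, there is $\delta>0$ such that the errors of the simplified directional and the centered KeRF satisfy $\P(\mathcal E_p^{sd}\le n^{-\delta}\mathcal E_p^{cen})\to1$.
\item If $\nu>\nu_p$, there is $\delta>0$ such that, for every realization and at the rate-optimal depth $k=\lfloor\log_2n/(1+2g_1)\rfloor$,
\[
\P\big(\|\tm_{M,k}-\tm_{\infty,k}\|_p\le n^{-\delta}\|\tm_{\infty,k}-m\|_p\big)\to1 .
\]
\end{enumerate}
\end{theorem}

Theorems \ref{T1}--\ref{T3} also hold for the ordinary forest estimator, and the proofs below cover both cases.

\section{Conclusions}

The centered kernel determines the mean square error of a finite forest, but not the rate at which its error converges in probability. Under \eqref{H}, the simplified directional tree has the best exponent among all realizations of this kernel, and the centered tree has the worst. The thresholds $n^{\nu_p}$ are small powers of $n$, so there is no conflict with the agreement observed in \cite{IA} for $n=1500$ and $M\ge100$. Our results identify powers of $n$ only. They do not address subpolynomial factors, such as the logarithmic rates of the interpolation regime.

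\section{Proofs of theorems}

The positive constants $c,C$ may depend on $d,m,\sigma$ and on parameters that have been fixed. They never depend on $n$, $k$, $M$ or the realization.

\subsection{Proof of Theorem \ref{T1}}

Let $\ell_j(x,z)\in\{0,1,\dots,\infty\}$ be the supremum of the $l$ for which $x_j$ and $z_j$ lie in one dyadic interval of length $2^{-l}$. Then $z\in A_\kappa(x)$ if and only if $\kappa\le\ell(x,z)$ coordinatewise.

Take rational points $x',x,z,z'$ in this order on a line parallel to the $j$-th axis, with $x\ne z$. Suppose that $x'_j$ and $z'_j$ belong to the smallest dyadic interval containing $x_j$ and $z_j$. Then $\ell(x',z')=\ell(x,z)$, so the events $\{z'\in A(x')\}$ and $\{z\in A(x)\}$ have the same probability. The first is contained in the second, because cells are convex. Hence they coincide almost surely, simultaneously for all such quadruples.

Let $J$ be the $j$-th side of a cell and $I$ the smallest dyadic interval containing $J$. Since $J$ meets both halves of $I$, the cell contains rational points $x,z$ that differ only in the $j$-th coordinate and lie over different halves of $I$. By the previous paragraph and convexity, $J$ contains all the rational points of $I$, so $J=I$. Thus all cells are dyadic.

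If $\kappa(x)$ is the shape of $A(x)$, then \eqref{kernel} now reads
\[
\P\big(\kappa(x)\le\ell(x,z)\big)=\sum_{\kappa\le\ell(x,z)}\pi_\kappa .
\]
As $z$ varies, $\ell(x,z)$ takes every value in $\{0,1,\dots\}^d$, so $\kappa(x)$ has law $\pi$. Every cell contains a rational point and therefore has volume $2^{-k}$. Finally, both estimators at $x$ are functions of the sample and of the independent cells $A_1(x),\dots,A_M(x)$. The statement about the risk follows from Fubini's theorem. \qed

\subsection{Lemmata on the trees}

Let $P_\kappa f(x)$ be the mean of $f$ over $A_\kappa(x)$, so that
\begin{equation}\label{lip}
|m-P_\kappa m|\le L\sum_j2^{-\kappa_j}.
\end{equation}
Let $\kappa^t(x)$ be the shape of $A_t(x)$, and let $w_\kappa(x)$ be the proportion of trees with $\kappa^t(x)=\kappa$. The bias functions of a tree, of the forest and of the infinite forest are
\begin{gather*}
B_t(x)=m(x)-P_{\kappa^t(x)}m(x),\\
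B=\frac1M\sum_tB_t=\sum_\kappa w_\kappa\,(m-P_\kappa m),\qquad
\bar B=\sum_\kappa\pi_\kappa(m-P_\kappa m).
\end{gather*}

Let $\xi_s$ be binomial with parameters $s$ and $1/d$. We use the standard estimates
\begin{equation}\label{bin}
\begin{aligned}
\P(\xi_s\le as)&\le2^{-sh(a)} &&(a\ge0),\\
\P(\xi_s=\lfloor as\rfloor)&=2^{-sh(a)+o(s)}&&(0\le a\le1/d),\\
\P(\xi_s>as)&\le e^{-2(a-1/d)^2s}&&(a>1/d).
\end{aligned}
\end{equation}
They imply $\P(\xi_s\le as)=2^{-sh(a)+o(s)}$ for each fixed $a\ge0$. Also, let $F$ be a random function and $U$ a deterministic set of positive measure. Markov's inequality, applied to $|\{x\in U:|F(x)|<y\}|$, gives
\begin{equation}\label{fub}
\P\big(\|F\|_1<y|U|/2\big)\le2\sup_{x\in U}\P(|F(x)|<y).
\end{equation}

Since $m$ is Lipschitz and not constant, we may relabel the coordinates so that $\partial_1m\neq0$ on a set of positive measure. An \emph{$l$-segment} is a set $I\times\{(x_2,\dots,x_d)\}$, where $I$ is a dyadic interval of length $2^{-l}$. Let $E_l$ be the operator that averages over $l$-segments, and put
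\[
\Delta_l=E_{l+1}-E_l,\qquad\phi_l=2^l|\Delta_lm| .
\]

\begin{lemma}\label{Lhaar}
We have $0\le\phi_l\le L$, and there are $c_0>0$ and $l_0$ such that $\int\phi_l\ge c_0$ for $l\ge l_0$. If $S$ is a measurable union of $l$-segments and $f$ is constant on each of them, then
\begin{equation}\label{seg}
\int_S|m-f|\ge2^{-l}\int_S\phi_l .
\end{equation}
Moreover, $\|B\|_1\ge c2^{-k}$ and $\|\bar B\|_1\ge c2^{-k}$ always hold, and for $1\le p\le\infty$,
\begin{equation}\label{inf}
\|\bar B\|_p=2^{-(g_1+o(1))k}\qquad(k\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
On an $l$-segment, $|\Delta_lm|=|m_+-m_-|/2$, where $m_\pm$ are the means of $m$ on the two halves. Hence $\phi_l\le L$, and $\phi_l\to|\partial_1m|/4$ wherever this derivative exists. Dominated convergence gives $c_0$. For a constant $f$, the number $|m_+-m_-|/2$ is at most the mean of $|m-f|$ on the segment, which proves \eqref{seg}. Taking $S=\Omega$ and $l=\max(k,l_0)$ gives the two bounds $c2^{-k}$.

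By \eqref{lip}, $\|\bar B\|_\infty\le dL\,\E2^{-\xi_k}=dL2^{-g_1k}$. The operators $P_\kappa$ and $\Delta_l$ are commuting orthogonal projections of $L^2$, and $P_\kappa\Delta_l=0$ when $\kappa_1\le l$. So for $l\ge l_0$,
\[
L2^{-l}\|\bar B\|_1\ge\langle\bar B,\Delta_lm\rangle=\sum_\kappa\pi_\kappa\|(\mathrm{Id}-P_\kappa)\Delta_lm\|_2^2\ge c_0^2\,4^{-l}\,\P(\xi_k\le l).
\]
The choice $l=\lfloor a_*k\rfloor$ completes the proof of \eqref{inf}.
\end{proof}

The next lemma controls the number of trees that have a given kind of cell at a point.

\begin{lemma}\label{Lcount}
Fix $\eta>0$. Let $N=\sum_t\one_{S_t}$, where the $S_t$ are finitely many independent random unions of dyadic cubes of side $2^{-k}$. Suppose that $\E N(x)\le2^{zk}$ for all $x$, where $z\in\mathbb R$. Put $\psi_p(z)=z/2$ if $z\ge0$ and $\psi_p(z)=z/p$ if $z\le0$. With probability at least $1-C2^{-\eta k}$, where $C=C(d,\eta)$, for all $1\le p\le\infty$,
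\[
\|N-\E N\|_p\le2^{(\psi_p(z)+\eta)k},\qquad\|N\|_p\le2\cdot2^{(\max(z,z/p)+\eta)k}.
\]
\end{lemma}

\begin{proof}
Let $z_+=\max(z,0)$. By Bernstein's inequality, $|N(x)-\E N(x)|>2^{(z_+/2+\eta)k}$ has probability at most $2\exp(-2^{\eta k}/3)$. A union bound over the $2^{dk}$ cubes gives $\|N-\E N\|_\infty\le2^{(z_+/2+\eta)k}$ with the required probability. This proves the first bound for $z\ge0$.

For $z<0$, Markov's inequality gives $\|N-\E N\|_1\le2^{(z+\eta)k}$ outside an event of probability at most $2\cdot2^{-\eta k}$. We then use $\|f\|_p\le\|f\|_1^{1/p}\|f\|_\infty^{1/q}$. The second bound follows from the first by the triangle inequality.
\end{proof}

We now show that nearly every centered tree contains its share of elongated cells.

\begin{lemma}\label{Lcascade}
Fix $0\le b<b+\eta<1/d$. Divide $\Omega$ into boxes of equal volume and grow independent centered trees of depth $s$ in them. Let $S$ be the union of the leaves reached by at most $(b+\eta)s$ cuts in the first direction. For $s$ large, uniformly in the initial partition and in the deterministic function $\phi$ with $0\le\phi\le L$ and $\int\phi\ge c_0$,
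\[
\P\Big(\int_S\phi<2^{-h(b)s}\Big)\le2^{-\eta s/4}.
\]
\end{lemma}

\begin{proof}
Put $r=\lfloor\eta s/2\rfloor$, $s'=s-r$ and $b'=b+\eta/2$. Condition on the first $r$ rounds. They produce at least $2^r$ boxes $Q$ of equal volume, which carry independent centered trees of depth $s'$. Let $S_Q\subset Q$ be the union of the leaves reached by at most $b's'$ further cuts in the first direction. Then $S_Q\subset S$, and $Z=\sum_Q\int_{S_Q}\phi$ has mean
\[
\E Z=\P(\xi_{s'}\le b's')\int\phi=2^{-h(b')s'+o(s)} .
\]

Let $\rho(y)=(d-1+y)/d$ and $\theta=(d-1)b'/(1-b')\in(0,1)$, so that $\theta^{-b'}\rho(\theta)=2^{-h(b')}$. For a centered tree of depth $i$, let $V_i$ be the average over its leaves of $\theta^{J}/\rho(\theta)^{i}$, where $J$ counts the cuts in the first direction on the path to the leaf. Then $\E V_i=1$, and the tree in $Q$ satisfies
\[
|S_Q|\le|Q|\,\theta^{-b's'}\rho(\theta)^{s'}V_{s'}=|Q|\,2^{-h(b')s'}V_{s'} .
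\]
Decomposing at the root gives
\[
\E V_{i+1}^2=\frac{\rho(\theta^2)}{\rho(\theta)^2}\cdot\frac{\E V_i^2+1}2,\qquad\text{where}\quad\frac{\rho(\theta^2)}{\rho(\theta)^2}\le\frac1{\rho(\theta)}<2 .
\]
Hence $\sup_i\E V_i^2<\infty$ and $\operatorname{Var}Z\le C2^{-r}2^{-2h(b')s'}$. By Chebyshev's inequality, $\P(Z<\E Z/2)\le2^{-r+o(s)}$. Finally, $\E Z/2\ge2^{-h(b)s}$ for large $s$, because $h(b')<h(b)$.
\end{proof}

\subsection{The bias of a finite forest}

In this subsection $(k,M)$ runs through any sequence with
\[
k\to\infty,\qquad k^{-1}\log_2M\to\mu\in[0,\infty).
\]
\emph{With high probability} (w.h.p.) means outside an event of probability $\mathcal O(2^{-\delta k})$ for some $\delta>0$. We begin with large forests.

\begin{lemma}\label{Llln}
If $\mu>\mu_p$, there is $\delta>0$ such that for every realization, w.h.p.,
\[
\sum_\kappa\big(2^{-\min_j\kappa_j}+2^{-g_1k}\big)\|w_\kappa-\pi_\kappa\|_p\le2^{-(g_1+\delta)k}.
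\]
\end{lemma}

\begin{proof}
Given $\kappa$, let $a=\min_j\kappa_j/k\in[0,1/d]$, so that $\pi_\kappa\le2^{-h(a)k}$. Apply Lemma \ref{Lcount} to $N=Mw_\kappa$ with $z=\mu-h(a)+\eta$. W.h.p., for all $\kappa$,
\[
\|w_\kappa-\pi_\kappa\|_p\le2^{-(\chi(a)-3\eta)k},\qquad
\chi(a)=\begin{cases}(h(a)+\mu)/2,&h(a)\le\mu,\\ h(a)/p+\mu/q,&h(a)>\mu.\end{cases}
\]
The function $\chi$ is continuous and at least $\mu/2$, and $\eta$ is arbitrary. So it suffices to check that $a+\chi(a)>g_1$ on $[0,1/d]$.

If $h(a)\le\mu$ or $p=1$, then $a+\chi(a)\ge a+h(a)\ge g_1$. The second inequality is strict for $a\ne a_*$. The first is strict for $a=a_*$, because $h(a_*)<\mu$. In the remaining case, $a+\chi(a)\ge g_p+\mu/q>g_1$.
\end{proof}

For $\lambda,a,b\in[0,1]$ write
\begin{gather*}
u=\lambda a+(1-\lambda)b,\qquad H=\lambda h(a)+(1-\lambda)h(b),\\
\Psi_p(a,b)=u+\min\{H,\ H/p+\mu/q\},
\end{gather*}
and define
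\begin{equation}\label{beta}
\beta_{\lambda,p}(\mu)=\min\{\Psi_p(a,b):\ a,b\in[0,1],\ \lambda h(a)\le\mu\}\in[0,1/d].
\end{equation}
The minimum is attained in $[0,1/d]^2$. It is continuous in $(\lambda,\mu)$. Indeed, for $\lambda>0$ the admissible $a$ form an interval that varies continuously, and near $\lambda=0$ the choice of $a$ changes $\Psi_p$ only by $\mathcal O(\lambda)$. At the endpoints,
\begin{equation}\label{ends}
\begin{aligned}
\beta_{0,p}(\mu)&=\min\{g_1,\ g_p+\mu/q\},\\
\beta_{1,p}(\mu)&=\beta^{sd}(\mu):=\min\{a+h(a):h(a)\le\mu\}.
\end{aligned}
\end{equation}

\begin{proposition}\label{Pbias}
Let $1\le p\le\infty$ and $\zeta>0$. For every realization, w.h.p.,
\[
2^{-(\beta^{sd}(\mu)+\zeta)k}\le\|B\|_p\le2^{-(\beta_{0,p}(\mu)-\zeta)k}.
\]
For the $\lambda$-hybrid forest, w.h.p.,
\[
2^{-(\beta_{\lambda,p}(\mu)+\zeta)k}\le\|B\|_p\le2^{-(\beta_{\lambda,p}(\mu)-\zeta)k}.
\]
\end{proposition}

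\begin{proof}
Throughout, $\eta>0$ is fixed and small in terms of $\zeta$ and the other fixed parameters.

\medskip\noindent\emph{Step 1: the upper bounds.}
For the hybrid forest put $k'=\lfloor\lambda k\rfloor$ and $k''=k-k'$. Let $\F$ be generated by the first $k'$ rounds of all the trees. Write
\[
\kappa^t_j(x)=I^t_j+J^t_j(x),
\]
where $I_j^t\sim\xi_{k'}$ counts the cuts in direction $j$ during these rounds and does not depend on $x$. Given $\F$, the trees are independent and $J^t_j(x)\sim\xi_{k''}$ for each $x$. This step uses only these properties. By Theorem \ref{T1}, every realization has them with $\lambda=0$, so we prove both upper bounds at once.

Let $N_{j,l',l''}(x)$ be the number of $t$ with $I^t_j=l'$ and $J^t_j(x)=l''$. By \eqref{lip},
\begin{equation}\label{D}
|B|\le D:=\frac1M\sum_t|B_t|\le\frac LM\sum_{j,l',l''}2^{-l'-l''}N_{j,l',l''} .
\end{equation}
The last sum has at most $d(k+1)^2$ terms. For each of them put $a=l'/k'$ and $b=l''/k''$, with $0/0=0$. Then $l'+l''=uk+\mathcal O(1)$ and $\E N_{j,l',l''}(x)\le CM2^{-Hk}$. Lemma \ref{Lcount} with $z=\mu-H+\eta$ shows that w.h.p., for all terms,
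\[
M^{-1}2^{-l'-l''}\|N_{j,l',l''}\|_p\le2^{-(\Psi_p(a,b)-3\eta)k}.
\]
By \eqref{bin} and Markov's inequality, w.h.p.
\begin{equation}\label{R}
\#\{t:I^t_j=l'\}\le2^{(\mu-\lambda h(a)+\eta)k}\qquad\text{for all }j,l' .
\end{equation}
On this event, the terms of \eqref{D} with $\lambda h(a)>\mu+\eta$ vanish. By compactness, the minimum of $\Psi_p$ under the constraint $\lambda h(a)\le\mu+\eta$ tends to $\beta_{\lambda,p}(\mu)$ as $\eta\to0$. This proves the upper bounds.

On the $\F$-measurable event \eqref{R} we also have $\E[N_{j,l',l''}(x)\mid\F]\le C2^{(\mu-H+\eta)k}$, and the same terms vanish. Since $\Psi_1=u+H$, it follows that for every $\zeta'>0$, w.h.p.,
\begin{equation}\label{cond}
\sup_x\E[D(x)\mid\F]\le2^{-(\beta_{\lambda,1}(\mu)-\zeta')k}.
\end{equation}

\medskip\noindent\emph{Step 2: the lower bound for every realization.}
It suffices to treat $p=1$. There are three cases.

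\smallskip
(a) Let $\mu=0$, so that $\beta^{sd}(\mu)=1/d$. Put $l=\lceil(1/d+\eta)k\rceil$ and
\[
S=\{x:\kappa_1^t(x)\le l\text{ for all }t\}.
\]
Then $\E|\Omega\setminus S|\le Me^{-2\eta^2k}$, so $|\Omega\setminus S|\le c_0/(2L)$ w.h.p. The set $S$ is a union of $l$-segments, on each of which $m-B$ is constant. By \eqref{seg}, $\|B\|_1\ge c_02^{-l-1}$ w.h.p.

\smallskip
(b) Let $0<\mu\le\mu_1$. Then $\beta^{sd}(\mu)=a+\mu$, where $a\in[a_*,1/d)$ solves $h(a)=\mu$. Assume $a+\eta<1/d$ and put $l=\lfloor(a+\eta)k\rfloor$. Let $\kappa$ be a shape with $\kappa_1=l$ whose other entries are as equal as possible. Let $\kappa^\circ$ be a shape all of whose entries are as equal as possible. Then
\[
\pi_{\kappa^\circ}\ge\pi_\kappa\ge(k+1)^{-d}\,\P(\xi_k=l).
\]
Since $h(a+\eta)<\mu$, the number $M\pi_\kappa$ grows exponentially in $k$.

Let $f=P_{\kappa^\circ}m-P_\kappa m$. By \eqref{lip} and \eqref{seg},
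\[
\|f\|_\infty\le C2^{-l},\qquad\|f\|_1\ge c_02^{-l}-C2^{-k/d}\ge c_02^{-l-1}
\]
for large $k$. Hence the deterministic set $U=\{|f|\ge c_02^{-l-2}\}$ has measure at least $c$.

Fix $x\in U$ and condition on the numbers of trees that have at $x$ each shape other than $\kappa$ and $\kappa^\circ$. This determines the number $T$ of trees of shape $\kappa$ or $\kappa^\circ$ at $x$. Conditionally, $Mw_\kappa(x)$ is binomial with parameters $T$ and $\theta=\pi_\kappa/(\pi_\kappa+\pi_{\kappa^\circ})\le1/2$, and
\[
MB(x)=\text{constant}+Mw_\kappa(x)f(x).
\]
At most one value of $Mw_\kappa(x)$ gives $|MB(x)|<|f(x)|/2$. The atoms of this binomial law are at most $C(1+T\theta)^{-1/2}\le C\theta^{-1/2}(1+T)^{-1/2}$. Moreover, $T$ is binomial with parameters $M$ and $\pi_\kappa/\theta$, so $\E(1+T)^{-1}\le\theta/(M\pi_\kappa)$. By Jensen's inequality,
\[
\P\big(|B(x)|<c_02^{-l-3}/M\big)\le C(M\pi_\kappa)^{-1/2}.
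\]
Now \eqref{fub} gives $\|B\|_1\ge c2^{-l}/M=2^{-(a+\mu+\eta+o(1))k}$ w.h.p.

\smallskip
(c) Let $\mu>\mu_1$, so that $\beta^{sd}(\mu)=g_1$. By \eqref{lip} and Lemma \ref{Llln}, $\|B-\bar B\|_1\le C2^{-(g_1+\delta)k}$ w.h.p. The claim follows from \eqref{inf}.

\medskip\noindent\emph{Step 3: the lower bound for the hybrid forest.}
Since $\|B\|_\infty\ge\|B\|_p$ and $|\beta_{\lambda,p}-\beta_{\lambda,\infty}|\le1/p$, we may assume $p<\infty$. Let $(a,b)\in[0,1/d]^2$ be a minimizer in \eqref{beta}.

Suppose that $H\le\mu$. Then $h(u)\le H\le\mu$ by convexity, so
\[
\beta_{\lambda,p}(\mu)=u+H\ge u+h(u)\ge\beta^{sd}(\mu),
\]
and Step 2 gives the result. Suppose from now on that $H>\mu$. Then $\lambda<1$, $b<1/d$, and
\begin{equation}\label{gap}
\beta_{\lambda,1}(\mu)\ge\beta_{\lambda,p}(\mu)=u+\mu+\gamma,\qquad\gamma:=(H-\mu)/p>0 .
\end{equation}
We shall find elongated cells whose bias the other trees cannot cancel. Assume $b+\eta<1/d$. Below, $\omega$ denotes deterministic quantities, changing from line to line, with $\lim_{\eta\to0}\limsup_k|\omega|=0$. Put
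\[
l'=\lfloor(a+\eta)k'\rfloor,\qquad l''=\lfloor(b+\eta)k''\rfloor,\qquad l=l'+l''=(u+\omega)k .
\]
Note that $l\ge\eta k-2\ge l_0$ for large $k$.

The number of trees with $I_1^t\le l'$ is binomial with parameters $M$ and $\theta=\P(\xi_{k'}\le l')$. It is smaller than $M\theta/2$ with probability at most $4(1-\theta)/(M\theta)$. This bound is zero if $\lambda=0$. If $\lambda>0$ it is exponentially small: for $a=1/d$ because $1-\theta$ is, and for $a<1/d$ because $\lambda h(a+\eta)<\mu$. So w.h.p. there are at least
\[
R=\big\lceil2^{(\mu-\lambda h(a)-\eta)k}\big\rceil=2^{(\mu-\lambda h(a)+\omega)k}
\]
such trees. Let $G$ consist of the first $R$ of them. We now condition on $\F$, assuming that $G$ exists and that \eqref{cond} holds with $\zeta'=\eta$.

For $t\in G$ let $S_t=\{x:J_1^t(x)\le l''\}$, and put $N=\sum_{t\in G}\one_{S_t}$. H\"older's inequality and the triangle inequality give
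\begin{equation}\label{hol}
M\|B\|_p\|N\|_q\ge\int N\,|MB|\ge\sum_{t\in G}\int_{S_t}|B_t|-\sum_{t\in G}\sum_{s\ne t}\int_{S_t}|B_s|=:\Sigma_1-\Sigma_2 ,
\end{equation}
where $s$ runs over all the other trees of the forest. We estimate $\|N\|_q$, $\Sigma_1$ and $\Sigma_2$ in turn.

First, $\E[N(x)\mid\F]=R\,\P(\xi_{k''}\le l'')=2^{(\mu-H+\omega)k}$, and this exponent is negative for small $\eta$. By Lemma \ref{Lcount}, w.h.p.
\[
\|N\|_q\le2^{((\mu-H)/q+\omega)k}.
\]

Second, $S_t$ is a union of leaves whose first side has length at least $2^{-l}$. By \eqref{seg} and Lemma \ref{Lcascade}, each $t\in G$ satisfies
\[
\int_{S_t}|B_t|\ge2^{-l}\int_{S_t}\phi_l\ge2^{-l-h(b)k''}
\]
except with probability at most $2^{-\eta k''/4}$. By Markov's inequality, w.h.p. at least half of the $t\in G$ do so. Then
\[
\Sigma_1\ge2^{(\mu-H-u+\omega)k}.
\]

Third, by the independence of the trees, \eqref{cond} and \eqref{gap},
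\[
\E[\Sigma_2\mid\F]\le M\int\E[N\mid\F]\,\E[D\mid\F]\le2^{(\mu-H-u-\gamma+\omega)k}.
\]
As $\gamma>0$, Markov's inequality gives $\Sigma_2\le\Sigma_1/2$ w.h.p. when $\eta$ is small. Substituting in \eqref{hol},
\[
\|B\|_p\ge2^{-(u+\mu+(H-\mu)/p+\omega)k}=2^{-(\beta_{\lambda,p}(\mu)+\omega)k}.\qedhere
\]
\end{proof}

\subsection{The contribution of the sample}

The next two lemmata hold for both estimators and for every realization. They also hold for $M=\infty$, with $w_\kappa=\pi_\kappa$ and $B=\bar B$. Put $r_k=(2^k\log n/n)^{1/2}$ and
\[
f_\kappa(x)=\frac{2^k}n\sum_i\one_{X_i\in A_\kappa(x)},\qquad
e_\kappa(x)=\frac{2^k}n\sum_i(Y_i-m(x))\one_{X_i\in A_\kappa(x)} .
\]
When all the $f_\kappa$ are positive, the errors of the KeRF and of the ordinary forest are, respectively,
\begin{equation}\label{repr}
\frac{\sum_\kappa w_\kappa e_\kappa}{\sum_\kappa w_\kappa f_\kappa}\qquad\text{and}\qquad\sum_\kappa w_\kappa\frac{e_\kappa}{f_\kappa}.
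\end{equation}

\begin{lemma}\label{Lup}
With probability $1-\mathcal O(1/n)$, for all $k$ with $2^k\le n/\log^2n$ and all $\kappa$,
\[
\|f_\kappa-1\|_\infty+\|e_\kappa+m-P_\kappa m\|_\infty\le Cr_k,\qquad\|\tm_{M,k}-m+B\|_\infty\le Cr_k .
\]
\end{lemma}

\begin{proof}
For large $n$ there are at most $n^2$ dyadic boxes $A$ with $n|A|\ge\log^2n$. For each of them, apply Bernstein's inequality to $\sum_i\one_A(X_i)$ and to $\sum_im(X_i)\one_A(X_i)$. Apply also the Gaussian tail bound, given the $X_i$, to $\sum_i\epsilon_i\one_A(X_i)$. With probability $1-\mathcal O(n^{-3})$, all three sums are within $C(n|A|\log n)^{1/2}$ of their means. A union bound gives the first inequality. The second follows from \eqref{repr}, because $r_k\le(\log n)^{-1/2}$.
\end{proof}

\begin{lemma}\label{Llow}
For all $k\ge0$ and $y>0$,
\[
\P\big(\|\tm_{M,k}-m\|_1<y\big)\le Cy\,\big(1+n(k+1)^d2^{-k}\big)^{1/2}.
\]
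For large $n$, moreover, $\|\tm_{M,k}-m\|_1\ge\|m\|_1/2$ for every $k>2\log_2n$.
\end{lemma}

\begin{proof}
The set $O(x)=\bigcup_\kappa A_\kappa(x)$ has measure at most $(k+1)^d2^{-k}$. Let $n(x)$ be the number of sample points in it. We can write $\tm_{M,k}(x)=\sum_iW_iY_i$, where the weights $W_i\ge0$ do not depend on the noise and vanish for $X_i\notin O(x)$.

Given the trees and the $X_i$, the error at $x$ is Gaussian, with some mean $v$ and with standard deviation $s=\sigma(\sum_iW_i^2)^{1/2}$. Its density is at most $1/s$ everywhere, and at most $1/|v|$ on $[-|v|/2,|v|/2]$. So it lies in $(-y,y)$ with probability at most $2y/\max(s,|v|)$. This bound also holds when $s=0$.

Let $x\in U=\{|m|\ge\|m\|_\infty/2\}$. If $\sum_iW_i\ge1/4$, then $s\ge\sigma/(4\sqrt{n(x)})$ by the Cauchy--Schwarz inequality. Otherwise $|v|\ge\|m\|_\infty/4$. Hence
\[
\P\big(|\tm_{M,k}(x)-m(x)|<y\big)\le Cy\,\E\sqrt{1+n(x)} .
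\]
The first claim follows from Jensen's inequality and \eqref{fub}. For the second, the estimator vanishes outside $\bigcup_iO(X_i)$, and the measure of this set tends to zero uniformly in $k>2\log_2n$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

For a bounded continuous function $\beta\ge0$ on $[0,\infty)$, put $\Gamma(\tau)=\tau\beta(\nu/\tau)$, $\Gamma(0)=0$, and
\[
\alpha=\alpha[\beta]=\max_{0\le\tau\le1}\min\{\Gamma(\tau),\ (1-\tau)/2\}.
\]
We show that a bound of Proposition \ref{Pbias} with exponent $\beta$ gives the corresponding bound for $\mathcal E_p$ with exponent $\alpha[\beta]$.

\emph{Upper bound.} If $\alpha>0$, a maximizer $\tau$ lies in $(0,1)$. Take $k=\lfloor\tau\log_2n\rfloor$, so that $\mu=\nu/\tau$. By Proposition \ref{Pbias} and Lemma \ref{Lup}, the error is at most $\|B\|_p+Cr_k\le n^{-\alpha+\zeta}$ with probability tending to one. If $\alpha=0$, take $k=0$.

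\emph{Lower bound.} By Lemma \ref{Llow} we may discard the depths $k>2\log_2n$. By a union bound, it then suffices to prove
\begin{equation}\label{goal}
\max_{k\le2\log_2n}\P\big(\|\tm_{M,k}-m\|_p<n^{-\alpha-2\zeta}\big)=o(1/\log n).
\end{equation}
Let $k_n$ attain the maximum. Every subsequence has a further subsequence along which $k_n/\log_2n\to\tau\in[0,2]$, and it is enough to prove \eqref{goal} along the latter.

If $(1-\tau)/2\le\alpha+\zeta$, Lemma \ref{Llow} bounds the probability by $n^{-\zeta+o(1)}$. Otherwise $\tau<1$, $r_{k_n}=o(n^{-\alpha-\zeta})$, and $\Gamma(\tau)\le\alpha$ by the definition of $\alpha$. Then $\|B\|_p\ge n^{-\alpha-\zeta}$ with probability $1-\mathcal O(n^{-\delta})$ for some $\delta>0$. This follows from Proposition \ref{Pbias} if $\tau>0$, and from the bound $\|B\|_1\ge c2^{-k}$ if $\tau=0$. Lemma \ref{Lup} now gives \eqref{goal}.

Thus the $\lambda$-hybrid forest has exponent $\alpha[\beta_{\lambda,p}]$, and the error of every realization lies between the bounds given by $\alpha[\beta^{sd}]$ and $\alpha[\beta_{0,p}]$. The same argument, with \eqref{inf} and $\beta\equiv g_1$, gives the exponent $\alpha_*$ for the infinite forest.

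\emph{Evaluation.} For both functions in \eqref{ends}, $\Gamma$ is nondecreasing. So $\alpha$ is the common value of $\Gamma(\tau)$ and $(1-\tau)/2$ at the point where they cross. For $\lambda=0$ we have $\Gamma(\tau)=\min\{g_1\tau,\ g_p\tau+\nu/q\}$, which yields \eqref{acen}.

For $\lambda=1$ we have $\beta^{sd}(h(a))=a+h(a)$ on $[a_*,1/d]$, and $\beta^{sd}(\mu)=g_1$ for $\mu\ge\mu_1$. If $\nu\le\nu_1$ and $a$ is as in \eqref{asd}, the crossing is at $\tau=1/(1+2a+2h(a))$. If $\nu\ge\nu_1$, it is at $\tau=1/(1+2g_1)$. In both cases the value is $\alpha^{sd}(\nu)$. This proves (1)--(3).

Finally, $\tau\beta_{\lambda,p}(\nu/\tau)$ is continuous in $(\lambda,\tau)\in[0,1]^2$. Hence $\alpha[\beta_{\lambda,p}]$ is continuous in $\lambda$, and (4) follows from the intermediate value theorem. \qed

\subsection{Proof of Theorem \ref{T3}}

We always have $\alpha_p^{cen}(\nu)\le\alpha_*\le\alpha^{sd}(\nu)$. If $\nu<\nu_p$, the first inequality is strict when $p>1$, and the second is strict when $p=1$. So (1) follows from Theorem \ref{T2}.

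In (2) we have $\mu=(1+2g_1)\nu>\mu_p$, and both $r_k$ and $2^{-g_1k}$ equal $n^{-\alpha_*+o(1)}$. Work on the event of Lemma \ref{Lup}. There $1/2\le f_\kappa\le2$ for large $n$, and
\[
|e_\kappa|\le C\big(2^{-\min_j\kappa_j}+r_k\big),\qquad|\tm_{\infty,k}-m|\le n^{-\alpha_*+o(1)} .
\]
By \eqref{repr}, the KeRF satisfies
\[
\tm_{M,k}-\tm_{\infty,k}=\frac{\sum_\kappa(w_\kappa-\pi_\kappa)\big(e_\kappa-(\tm_{\infty,k}-m)f_\kappa\big)}{\sum_\kappa w_\kappa f_\kappa}.
\]
For the ordinary forest the difference is $\sum_\kappa(w_\kappa-\pi_\kappa)e_\kappa/f_\kappa$. In both cases, Lemma \ref{Llln} bounds the $L^p$ norm of the difference by $n^{-\alpha_*-2\delta}$ for some $\delta>0$, with probability tending to one. By Theorem \ref{T2}, $\|\tm_{\infty,k}-m\|_p\ge n^{-\alpha_*-\delta}$ with probability tending to one. This proves (2). \qed

\end{document}
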